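\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Entropy Estimate for Functions with Prescribed Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Wellner found that the $L^p$ entropy of bounded monotonic
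functions of $d$ variables has a transition at $p=d/(d-1)$. We ask how
much of this is decided by the entropy of the level sets alone. We show
that their upper bound extends to arbitrary classes of level sets, and
that in this generality it is sharp, including the power of the logarithm
at the critical exponent. For particular classes the critical factor
depends on the geometry. If the level sets have boundaries of finite
$(d-1)$-dimensional box-counting content, it is $(\log 1/\eps)^d$ for
bracketing entropy but $\log\log 1/\eps$ for metric entropy. If they are
convex, there is no such factor, and we obtain the exact order of entropy
of quasi-concave functions for every $p$. We also find the sharp entropy
exponent for convex hulls of bounded classes in $L^p$, $1\le p<2$, and the
minimax rate for estimating a quasi-concave density.
\end{abstract}

\section{Introduction}

Many shape constraints in nonparametric estimation are conditions on level
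sets. A density is block decreasing when its level sets are lower layers,
and it is quasi-concave when they are convex; see Polonik
\cite{P95,P98}. For a class $\cC$ of measurable subsets of a probability
space $(\Omega,\mu)$, put
$$
\cM(\cC)=\{f:\Omega\to[0,1]\ :\ \{f>t\}\in\cC\ \text{ for all }0<t<1\}.
$$
We identify sets with their indicators, and use Lebesgue measure on
$[0,1]^d$. As usual, $N(\eps,\cF,\|\cdot\|_p)$ is the least number of
$L^p$ balls of radius $\eps$ that cover $\cF$, and
$N_{[\,]}(\eps,\cF,\|\cdot\|_p)$ is the least number of brackets
$\{f:\underline f\le f\le\overline f\}$ of width
$\|\overline f-\underline f\|_p\le\eps$ that cover it. All estimates are
for small $\eps$. The constants in $\lesssim$ and $\asymp$ depend only on
the fixed parameters of the statement.

Let $\cF_d$ be the class of decreasing functions from $[0,1]^d$ to
$[0,1]$. Gao and Wellner \cite{GW} proved that both entropies of $\cF_d$
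have order $\eps^{-\max\{d,(d-1)p\}}$ when $(d-1)p\ne d$. When $(d-1)p=d$,
their upper bound has an extra factor $(\log1/\eps)^d$, which they
conjectured to be unnecessary. In treating this case they view $\cF_d$ as
the closed convex hull of the lower layers, a class with $L^1$ entropy of
order $\eps^{-(d-1)}$. This suggests a question. \emph{If we know only the
entropy of the level sets, how much of their theorem remains true, and can
the logarithm be removed?}

The first part of the answer is that the whole upper bound remains true.

\begin{theorem}\label{general}
Let $a>0$, $1\le p<\infty$ and $\alpha=\max\{a+1,ap\}$. If
$\log N_{[\,]}(\delta,\cC,\|\cdot\|_1)\le K\delta^{-a}$ for all
$\delta>0$, then
$$
\log N_{[\,]}(\eps,\cM(\cC),\|\cdot\|_p)\lesssim
\begin{cases}
\eps^{-\alpha},& ap\ne a+1,\\
\eps^{-\alpha}(\log1/\eps)^{\alpha},& ap=a+1.
\end{cases}
$$
\end{theorem}

For $a=d-1$ this is exactly the bound of \cite{GW}. To see when it is
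attained, we consider two families of subsets of $[0,1]^d$. The first is
the class $\cK$ of convex sets. For the second, say that $A$ \emph{cuts} a
cube if the cube meets both $A$ and its complement. Fix $K\ge1$ and
$\gamma>0$ with $d-1\le\gamma<d$. The box-counting class $\cB_\gamma$
consists of the sets which, for every $i\ge0$, cut at most $K2^{i\gamma}$
closed dyadic cubes of side $2^{-i}$. Classes of this kind are used in
classification \cite{SN}. A lower layer cuts at most one cube on each
diagonal of the grid, so $\cF_d\subset\cM(\cB_{d-1})$ when $K\ge d$. Our
main theorem determines both entropies for these families.

\begin{theorem}\label{main}
Let $\cC$ and $a$ be given by a row of the table below, let
$1\le p<\infty$, and let $\alpha=\max\{a+1,ap\}$. If $ap\ne a+1$, then
$$
\log N(\eps,\cM(\cC),\|\cdot\|_p)\asymp
\log N_{[\,]}(\eps,\cM(\cC),\|\cdot\|_p)\asymp\eps^{-\alpha}.
$$
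If $ap=a+1$, the exact orders are as follows.
$$
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c}
\cC&a&\log N&\log N_{[\,]}\\ \hline
\cB_\gamma,\ \gamma>d-1&\gamma/(d-\gamma)&
\eps^{-\alpha}(\log1/\eps)^\alpha&\eps^{-\alpha}(\log1/\eps)^\alpha\\
\cB_{d-1},\ d\ge2&d-1&
\eps^{-d}\log\log1/\eps&\eps^{-d}(\log1/\eps)^d\\
\cK,\ d\ge2&(d-1)/2&\eps^{-(d+1)/2}&\eps^{-(d+1)/2}
\end{array}
$$
\end{theorem}

In particular, quasi-concave functions from $[0,1]^d$ to $[0,1]$ have both
entropies of order $\eps^{-\max\{d+1,(d-1)p\}/2}$ for every $p$. For
bounded concave functions the metric entropy has order $\eps^{-d/2}$, with
no transition \cite{GS}.

The level sets of a function are nested. For metric entropy and $a>1$,
even this turns out to be irrelevant: the bound of Theorem~\ref{general}
holds for the whole convex hull of $\cC$. This is the case $r=\infty$,
$b=ap$ of the next theorem when $p<2$, and follows from \cite{CKP} when
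$p\ge2$. A prime denotes the conjugate exponent.

\begin{theorem}\label{hull}
Let $1\le p<2$, $p<r\le\infty$ and $b>0$. Put
$$
\beta=r'\Bigl(1+\frac bp-\frac br\Bigr),
$$
and assume $\max\{b,\beta\}>2$. If $T$ lies in the unit ball of $L^r(\mu)$
and $\log N(\delta,T,\|\cdot\|_p)\le K\delta^{-b}$ for all $\delta>0$, then
$$
\log N(\eps,\conv T,\|\cdot\|_p)\lesssim
\begin{cases}
\eps^{-\beta},&b<p',\\
\eps^{-b}(\log1/\eps)^b,&b=p',\\
\eps^{-b},&b>p'.
\end{cases}
$$
Each order is attained. When $r=\infty$, it is attained by a class of
indicators.
\end{theorem}

\begin{remark}
The proof of Theorem~4.1 in the arXiv version of \cite{GW} uses the fact
that convex hulls preserve entropy exponents $b>2$. In $L^p$ with $p<2$ the
threshold is $b>p'$, and in that application $b=p'=d$. By
Theorem~\ref{hull}, this step fails in general, even for indicators. This
does not contradict the conclusion for $\cF_d$, or the conjecture of
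\cite{GW}. Our results show that a proof must use more than the entropy of
the lower layers or the number of cubes they cut.
\end{remark}

In Theorem~\ref{hull}, the upper bounds for $b>p'$ and $b=p'$ need no
$L^r$ hypothesis. They are due to Carl, Kyrezi and Pajor \cite{CKP} and to
Creutzig and Steinwart \cite{CS}, respectively. That a logarithm can be
needed for convex hulls was discovered by Gao \cite{G} in Hilbert space and
extended in \cite{CS}; see \cite{CHR} for a survey. The new upper bound is
the one for $b<p'$. There the general theory gives the exponent $p'$, which
exceeds $\beta$, and for $p=1$ it gives no polynomial bound. The case $p=1$
of Theorem~\ref{general} follows from the standard device of slicing at
equally spaced levels. We have not found the general case, or
Theorem~\ref{main}, in the literature. Our proofs borrow Maurey's sampling
argument \cite{Pi}, adaptive subdivision as in \cite{BS,GW}, and tree
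coding as in \cite{CDDD1}.

Section~2 contains the lower bounds. In Section~3 we prove the general
upper bounds. Section~4 treats the two critical cases in which these can be
improved, and Section~5 applies the results to density estimation.

\section{Lower bounds}

\begin{proposition}\label{lower}
The lower bounds in Theorem~\ref{main} hold, and the orders in
Theorem~\ref{hull} are attained.
\end{proposition}

We use the Gilbert--Varshamov bound: among the words of length $n$ over an
alphabet of size $q\ge2$, there are at least $q^{n/4}$ which pairwise differ
in more than $n/8$ places. Indeed, a Hamming ball of radius $n/8$ has at
most $(8eq)^{n/8}\le q^{3n/4}$ elements.

\subsection{Construction for $\cB_\gamma$}

Let $m$ be a large integer, $\nu=2^{md}$, and let $\cJ$ be a nonempty set
of integers in $[m+2,md/\gamma]$. If $\gamma>d-1$, put $l=1$. If
$\gamma=d-1$, let $l\ge1$ be the least integer with $2^{l(d-1)}\ge|\cJ|$.
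Put $q=2^{ld}$.

For $j\in\cJ$ let $R_j=2^{m-j}$ and $W_j=[R_j,2R_j)^d$. These cubes are
disjoint. Divide $W_j$ into $\nu$ \emph{cells} of side $2^{-j}$, and each
cell into $q$ equal \emph{subcells}. Group the cells into dyadic
\emph{blocks} of side $2^{\lfloor j\gamma/d\rfloor-j}$. A block has at most
$2^{j\gamma}$ cells, and $W_j$ has $M_j\asymp\nu2^{-j\gamma}$ blocks. Number
them $0,\dots,M_j-1$ in lexicographic order.

A word $\sigma$ selects one subcell in each of the $n=\nu|\cJ|$ cells. On
block $g$ of $W_j$, let $f_\sigma$ equal $(g+1)/M_j$ on the selected
subcells and $g/M_j$ elsewhere. Outside $\bigcup W_j$, let $f_\sigma=0$.
Then $\{f_\sigma>t\}\cap W_j$ consists of the selected subcells of one
block, together with all later blocks. The later blocks form a union of at
most $d$ boxes.

We count the cubes of side $2^{-i}$ cut by $\{f_\sigma>t\}$. The $W_j$ with
$R_j\le2^{-i}$ together meet at most $3^d$ cubes. There are at most $i$
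other values of $j$. Their boxes cut
$O(\sum_j(R_j2^i)^{d-1})=O(2^{i\gamma})$ cubes. If $j\ge i$, one block meets
$O(1+2^{i\gamma-(j-i)(d-\gamma)})$ cubes. If $j<i$, each selected subcell
cuts $O(1+2^{(i-j-l)(d-1)})$ cubes. The total is therefore at most
$$
C2^{i\gamma}\Bigl(1+2^{-l(d-1)}\sum_{j\in\cJ,\ j<i}
2^{-(i-j)(\gamma-d+1)}\Bigr)\le C'2^{i\gamma},
$$
by the choice of $l$. Shrinking the construction towards the origin by a
fixed power of $2$ replaces $C'$ by $1$, and so puts every $f_\sigma$ in
$\cM(\cB_\gamma)$. This multiplies all $L^p$ distances by a constant, which
we suppress.

\subsection{Bounds for $\cB_\gamma$}

Put
$$
w=\min_{j\in\cJ}M_j^{-p}2^{-jd}\asymp\nu^{-p}\min_{j\in\cJ}2^{j(\gamma p-d)}.
$$
Each cell in which two words differ contributes at least $w/q$ to the $p$th
power of the distance between their functions. Hence
\begin{equation}\label{pack}
\log N\bigl(c(nw/q)^{1/p},\cM(\cB_\gamma),\|\cdot\|_p\bigr)\gtrsim n\log q.
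\end{equation}

Next consider a bracket of width at most $(nw/4)^{1/p}$ that contains some
$f_\sigma$. Let $k_i$ be the number of subcells of the $i$th cell that are
selected by words in this bracket. If $k_i\ge2$, both possible values occur
on each of these subcells. Thus $(w/q)\sum_i(k_i-1)\le nw/4$. By the
arithmetic--geometric mean inequality, the bracket contains at most
$\prod k_i\le(1+q/4)^n\le(3q/4)^n$ of the $q^n$ words. Hence
\begin{equation}\label{brack}
\log N_{[\,]}\bigl(c(nw)^{1/p},\cM(\cB_\gamma),\|\cdot\|_p\bigr)\gtrsim n.
\end{equation}

Taking $\cJ=\{m+2\}$ gives $nw\asymp n^{-p/(a+1)}$, and taking
$\cJ=\{\lfloor md/\gamma\rfloor\}$ gives $nw\asymp n^{-1/a}$. In both cases
$q=2^d$, so (\ref{pack}) yields the lower bounds $\eps^{-(a+1)}$ and
$\eps^{-ap}$.

In the critical case $p=d/\gamma$, take all admissible $j$. Then
$|\cJ|\asymp\log n$ and $p'=\alpha$, so
$$
(nw)^{1/p}\asymp n^{-1/\alpha}\log n .
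$$
Now (\ref{brack}) gives $\eps^{-\alpha}(\log1/\eps)^\alpha$. So does
(\ref{pack}) if $\gamma>d-1$. If $\gamma=d-1$, then $q\asymp(\log n)^p$, and
(\ref{pack}) gives entropy at least $cn\log\log n$ at radius $cn^{-1/d}$. In
each case the radii for consecutive $m$ are comparable, so the bounds hold
for all small $\eps$.

\subsection{Convex level sets}\label{caps}

Take concentric balls in $[0,1]^d$ with radii $\frac14+\frac i{4M}$,
$1\le i\le M$, and let $0<\delta\le1/(8M)$. In each ball choose
$\asymp\delta^{-(d-1)/2}$ disjoint caps of height $\delta$. Each cap has
volume $\asymp\delta^{(d+1)/2}$. Removing any collection of caps leaves
nested convex sets $A_1\subset\dots\subset A_M$, so
$$
f=M^{-1}\sum_{i=1}^M1_{A_i}\in\cM(\cK).
$$
The Gilbert--Varshamov bound gives entropy at least $cM\delta^{-(d-1)/2}$ at
radius $c(M^{1-p}\delta)^{1/p}$. The choices $M\asymp1/\delta$ and $M=1$
yield $\eps^{-(d+1)/2}$ and $\eps^{-(d-1)p/2}$.

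\subsection{Convex hulls}

If $b\ge p'$, take $T=\cB_\gamma$ with $d=1$ and $\gamma/(1-\gamma)=b/p$. Its
entropy has the required bound by Section~\ref{levelsets}. Each $f_\sigma$
is a finite convex combination of its level sets, so (\ref{pack}) applies to
$\conv T$.

If $b<p'$, define $\rho$ by $1/\rho=1/p-1/r$, so that
$\beta=r'(b+\rho)/\rho$. For $j\ge1$, divide $[0,1]$ into
$M=\lceil2^{j\rho}\rceil$ equal blocks, and each block into
$\lceil2^{jb}\rceil$ equal cells. Let $T_j$ consist of the functions
$M^{1/r}1_E$, where $E$ is a union of cells of one block. They have $L^r$
norm at most $1$ and $L^p$ norm at most $2^{-j}$, and
$\log|T_j|\lesssim2^{jb}$. So $T=\bigcup T_j$ satisfies the hypotheses.
Averaging over the blocks shows that $\conv T_j$ contains $M^{-1/r'}1_E$ for
every union $E$ of cells. Its entropy at radius $c2^{-j\rho/r'}$ is therefore
at least $c2^{j(b+\rho)}$. This is the order $\eps^{-\beta}$, and
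Proposition~\ref{lower} is proved. \qed

\section{Upper bounds}

\subsection{Proof of Theorem \ref{general}}\label{levelsets}

Let $\eps=2^{-J}$. Let $n_1,\dots,n_J$ be positive numbers, and put
$\delta_j=(2^j/n_j)^{1/a}$. Fix a minimal cover of $\cC$ by brackets of $L^1$
width $\delta_j$. We may take their ends to be sets, by replacing $[l,u]$
with $[\{l>0\},\{u\ge1\}]$. Given $f\in\cM(\cC)$, choose for each $j\le J$
and each $t\in2^{-j}\mathbb Z\cap(0,1)$ a bracket
$$
L_{j,t}\subset\{f>t\}\subset U_{j,t}
$$
from the $j$th cover. There are at most $\exp(K\sum n_j)$ possible choices.
Define
$$
\underline f(x)=\max\bigl(\{0\}\cup\{t:x\in L_{j,t}\}\bigr),\qquad
\overline f(x)=\min\bigl(\{1\}\cup\{t:x\notin U_{j,t}\}\bigr),
$$
where $(j,t)$ runs over all these pairs. Then
$\underline f\le f\le\overline f$. If
$\overline f(x)-\underline f(x)>2^{-j}$, some $t\in2^{-j}\mathbb Z$ lies
strictly between the two values, and $x\in U_{j,t}\setminus L_{j,t}$. The set
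of such $x$ has measure at most $2^j\delta_j$. With $\lambda=1+1/a-p$, it
follows that
$$
\|\overline f-\underline f\|_p^p\le\eps^p+2^p\sum_{j=1}^J2^{j\lambda}n_j^{-1/a}.
$$
Choose
$$
n_j=\begin{cases}
\eps^{-(a+1)}2^{-a\lambda(J-j)/2},&\lambda>0,\\
\eps^{-ap}J^a,&\lambda=0,\\
\eps^{-ap}2^{a\lambda j/2},&\lambda<0.
\end{cases}
$$
In each case the width is $O(\eps)$, and $\sum n_j$ has the asserted order.
\qed

The hypothesis holds for $\cK$ with $a=(d-1)/2$, by Bronshtein's theorem
\cite{Br}; see also \cite[Section 2.7]{VW}. For $A\in\cB_\gamma$, label each
closed dyadic cube of side at least $2^{-i}$ as inside, outside or cut. Only
the root and the children of cut cubes need new labels, so there are
$\exp(O(2^{i\gamma}))$ labelings. Each gives a bracket of $L^1$ width at most
$K2^{-i(d-\gamma)}$. Thus the hypothesis holds with $a=\gamma/(d-\gamma)$.

\subsection{Proof of Theorem \ref{hull}}

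Put $1/\rho=1/p-1/r$, $q=\min\{2,r\}$ and $\theta=\rho(1/q-1/r)$. Then
\begin{equation}\label{exponents}
1+\rho/p'=\theta+\rho/q'=\rho/r'.
\end{equation}
For $j\ge0$, let $\pi_j$ be a nearest point map from $T$ to a $2^{-j}$-net in
$T$ of size $\exp(O(2^{jb}))$, and let $\pi_{-1}=0$. Put
$D_j=\{\pi_jg-\pi_{j-1}g:g\in T\}$. Then $\log|D_j|\lesssim2^{jb}$. Every
$g\in D_j$ has $\|g\|_p\lesssim2^{-j}$ and $\|g\|_r\le2$, and hence
$\|g\|_q\lesssim2^{-j\theta}$ by H\"older's inequality.

Each $f\in\conv T$ is a sum $\sum_jf_j$ with $f_j\in\conv D_j$. Given
$\kappa_j>0$, let $F_j$ be the average of $\lfloor\kappa_j\rfloor$ random
elements of $D_j$ with mean $f_j$, all samples being independent. Put
$F_j=0$ if $\kappa_j<1$. Then $\sum F_j$ lies in a set of size
$\exp(C\sum\kappa_j2^{jb})$ which does not depend on $f$. For independent
centered variables and $1\le s\le2$, we have
$E|\sum X_i|^s\le2\sum E|X_i|^s$ \cite{BE}. Integrating over $\Omega$ gives
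\begin{equation}\label{sample}
E\|F_j-f_j\|_p^p\lesssim2^{-jp}\kappa_j^{1-p},\qquad
E\|F_j-f_j\|_q^q\lesssim2^{-j\theta q}\kappa_j^{1-q}.
\end{equation}
Both bounds also hold, trivially, when $\kappa_j<1$.

Suppose $b<p'$. Then $\beta-b=r'(1-b/p')>0$, so $\beta>\max\{2,r'\}=q'$. By
(\ref{exponents}), this says that $b>\theta q'$. Fix $\eta>0$ with
$\theta q'<b-\eta$ and $b+\eta<p'$, and take
$$
\kappa_j=2^{m\rho+(m-j)b-\eta|m-j|}.
$$
Use the first bound in (\ref{sample}) for $j\ge m$. For $j<m$, use the
second bound and $\|\cdot\|_p\le\|\cdot\|_q$. By (\ref{exponents}),
$$
E\|F_j-f_j\|_p\lesssim2^{-m\rho/r'}\times
\begin{cases}
2^{-(j-m)(1-(b+\eta)/p')},&j\ge m,\\
2^{-(m-j)((b-\eta)/q'-\theta)},&j<m.
\end{cases}
$$
So some realization of $\sum F_j$ is within $O(2^{-m\rho/r'})$ of $f$. Since
$\sum\kappa_j2^{jb}\lesssim2^{m(b+\rho)}$, we obtain the bound
$\eps^{-\beta}$.

For completeness we derive the two known cases. Discard the terms with
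$j>m$, at a cost of $O(2^{-m})$. If $b>p'$, take
$\kappa_j=2^{(m-j)(b+p')/2}$ and use the triangle inequality. If $b=p'$,
take $\kappa_j=m^{b-1}2^{(m-j)b}$ and apply the inequality of \cite{BE} to
$\sum_{j\le m}(F_j-f_j)$. In both cases the error is $O(2^{-m})$. The
entropy is $O(2^{mb})$ in the first case and $O(m^b2^{mb})$ in the second.
\qed

\begin{remark}
If $\max\{b,\beta\}\le2$, applying the theorem with a larger $b$ gives
$\eps^{-2-o(1)}$. The exponent $2$ cannot be lowered. Take
$T=\{\xi_i/\log^{1/b}(i+2):i\ge1\}$ with independent signs $\xi_i$, average
subsets of the first $k$ elements, and use Khintchine's inequality. So the
worst exponent is $\max\{2,b,\beta\}$ in all cases.
\end{remark}

\section{Critical case}

Two upper bounds in Theorem~\ref{main} remain to be proved.

\begin{proposition}\label{loglog}
If $d\ge2$ and $p=d/(d-1)$, then
$$\log N(\eps,\cM(\cB_{d-1}),\|\cdot\|_p)\lesssim\eps^{-d}\log\log1/\eps.$$
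\end{proposition}

\begin{proposition}\label{convex}
If $d\ge2$ and $p=(d+1)/(d-1)$, then
$$\log N_{[\,]}(\eps,\cM(\cK),\|\cdot\|_p)\lesssim\eps^{-(d+1)/2}.$$
\end{proposition}

We count approximations by the number of bits needed to describe them. An
integer $k$ has a self-delimiting description of length $O(\log(2+|k|))$. A
rooted tree needs $O(1)$ bits per vertex if the children of each vertex come
from a known list of bounded length.

\subsection{Proof of Proposition \ref{loglog}}

Let $\omega(f,Q)$ be the oscillation of $f$ on the closure of $Q$. It equals
the measure of the set of $t$ for which $\{f>t\}$ cuts that closed cube.
Hence every $f\in\cM(\cB_{d-1})$ satisfies
\begin{equation}\label{osc}
\sum_{Q\text{ dyadic of side }2^{-j}}\omega(f,Q)\le K2^{j(d-1)}.
\end{equation}
The means of $f$ on adjacent cubes $Q,Q'$ differ by at most
$\omega(f,Q)+\omega(f,Q')$. So the dyadic step approximations of $f$,
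extended by zero, have total variation at most $2d(K+1)$. By lower
semicontinuity, the same holds for $f$.

Write $f=\int f+\sum c_\lambda H_\lambda$ in the Haar system, which has
$2^d-1$ functions for each dyadic cube. Normalize by $\|H_\lambda\|_p=1$. We
use the following theorem: for $d\ge2$ and $p=d/(d-1)$,
\begin{equation}\label{weak}
\#\{\lambda:|c_\lambda|\ge\tau\}\le C_d\,|f|_{BV(\RR^d)}/\tau,\qquad\tau>0.
\end{equation}
It is due to Cohen, DeVore, Petrushev and Xu \cite{CDPX} for $d=2$; see
\cite{W,CDDD2} for general $d$.

Round $\int f$ and each $c_\lambda$ towards zero to a multiple of $1/n$, and
call the resulting function $g$. The $p$th moment of a martingale is at most
a constant times the sum of the $p$th moments of its differences, since
$1<p\le2$. By (\ref{weak}),
$$
\|f-g\|_p^p\lesssim n^{-p}+\sum_\lambda\min\{|c_\lambda|,1/n\}^p
\lesssim n^{-p}+\int_0^{1/n}\tau^{p-2}\,d\tau\lesssim n^{1-p}.
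$$
Thus $\|f-g\|_p\lesssim n^{-1/d}$. It remains to describe $g$ with
$O(n\log\log n)$ bits.

Call a cube \emph{marked} if it carries a coefficient with
$|c_\lambda|\ge1/n$. There are $O(n)$ marked cubes. On a cube $Q$ of side
$2^{-j}$ we have $|c_\lambda|\le2^{-j(d-1)}\omega(f,Q)$. So if $Q$ is marked,
then $j\le J:=\lfloor\log_2n\rfloor$, and every ancestor of $Q$ has
oscillation at least $2^{j(d-1)}/n$. By (\ref{osc}), the marked cubes of
side $2^{-j}$ together have at most $Kn2^{-i(d-1)}$ ancestors of side
$2^{i-j}$. Put $i_0=\lceil\log_2(J+1)\rceil$, and use this bound for
$i\ge i_0$. The marked cubes and all their ancestors then form a tree with
at most
$$
Cni_0+(J+1)\sum_{i\ge i_0}Kn2^{-i}\lesssim n\log\log n
$$
vertices. We describe this tree, and then the rounded coefficients at its
vertices. By (\ref{weak}),
$$
\sum_{|c_\lambda|\ge1/n}\log(2+n|c_\lambda|)\lesssim
\sum_{u\ge0}\#\{\lambda:|c_\lambda|\ge2^u/n\}\lesssim n.
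$$
The mean needs $O(\log n)$ bits, so the total is $O(n\log\log n)$. \qed

\subsection{Construction for convex level sets}

From now on $D=d-1$ and $p=1+2/D$. We first treat level sets bounded by
graphs. Consider families $(\phi_t)_{0<t<1}$ of convex $1$-Lipschitz
functions on $\RR^D$ which are nondecreasing in $t$ and satisfy
$0\le\phi_t\le\sqrt d$ on $[0,1)^D$. Let $\cG$ be the class of functions
$g:[0,1)^D\times(0,\sqrt d\,]\to[0,1]$ such that, for some such family,
\begin{equation}\label{model}
z>\phi_t(y)\ \Rightarrow\ g(y,z)\ge t,\qquad
z<\phi_t(y)\ \Rightarrow\ g(y,z)\le t.
\end{equation}

\begin{proposition}\label{graphs}
For every $n\ge1$, the class $\cG$ can be covered by $e^{O(n)}$ brackets of
$L^p$ width $O(n^{-2/(d+1)})$.
\end{proposition}

We enclose the graphs in thin tilted slabs, and refine a slab only when many
levels use it. Because the graphs do not cross, slabs of the same size have
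bounded overlap. This lets us count the slabs of all sizes at once.

Fix $g\in\cG$ and its family $(\phi_t)$. For a half-open dyadic cube
$Q\subset[0,1)^D$, write $\ell_Q$ for its side, $y_Q$ for its center, and
$3Q$ for its concentric triple. Let $e_t(Q)$ be the uniform distance on $3Q$
from $\phi_t$ to the affine functions. Let $k(Q,t)$ be the least integer
$k\ge0$ such that
$$
e_t(Q')\le2d\,2^k\ell_{Q'}^2\quad\text{for all dyadic $Q'$ with }
Q\subset Q'\subset[0,1)^D.
$$
This index is $0$ on the unit cube. It increases by $0$, $1$ or $2$ from a
cube to a child, because $e_t$ does not increase. Put
$$G_k=\{(y,t):k(Q,t)\ge k\text{ for some }Q\ni y\}.$$

\begin{lemma}\label{curv}
$|G_k|\lesssim2^{-k}$.
\end{lemma}

\begin{proof}
Subtract from $\phi_t$ a supporting affine function at $y_Q$, and call the
result $\psi$. Then $\psi\ge0$. Its mean $m(s)$ over the sphere of radius $s$
about $y_Q$ is convex in $s$, with $m(0)=0$. So $m$ is nondecreasing, and the
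divergence theorem gives
$$
m(s)\le sm'(s+)\lesssim s^{2-D}\Delta\phi_t(\{|y-y_Q|\le s\}).
$$
Here $\Delta\phi_t$ is the distributional Laplacian, a positive measure.
Take $s=3\sqrt D\,\ell_Q$. At a point of $3Q$, $\psi$ is at most its mean
over the ball of radius $s/2$ about that point, and this is at most
$2^Dm(s)$. Hence
$$
e_t(Q)/\ell_Q^2\lesssim s^{-D}\Delta\phi_t(\{|y-y_Q|\le s\}).
$$
All these balls lie in one fixed ball. On it $\Delta\phi_t$ has bounded mass,
since $\phi_t$ is $1$-Lipschitz. The Hardy--Littlewood maximal inequality
now bounds each $t$-section of $G_k$ by $C2^{-k}$.
\end{proof}

A \emph{slab} of index $k\ge0$ is a triple $S=(Q,k,L)$, where
$$
L(y)=\delta_S\bigl(v_0+v\cdot(y-y_Q)/\ell_Q\bigr),\qquad
\delta_S=2^k\ell_Q^2,\qquad (v_0,v)\in\mathbb Z^{1+D}.
$$
Write $Q_S=Q$, and put
\begin{align*}
\widehat S&=\{(y,z):y\in Q,\ |z-L(y)|\le3d\delta_S\},\\
T_S&=\{t:|\phi_t-L|\le3d\delta_S\text{ on }3Q\}.
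\end{align*}
The set $T_S$ is an interval, and $|\widehat S|=6d\,2^k|Q|^p$.

Rounding the coefficients of a best affine approximation shows that for each
$(Q,t)$ there is a slab over $Q$, of index $k(Q,t)$, with $t\in T_S$. Let
$S(Q,t)$ be the first such slab in a fixed enumeration, and put
$$U_S=\{t:S(Q_S,t)=S\}\subset T_S.$$
If $Q'$ is a child of $Q$, we call $S'=S(Q',t)$ a \emph{successor} of
$S=S(Q,t)$. In this case $\delta_S/4\le\delta_{S'}\le\delta_S$, and the two
affine functions differ by at most $6d\delta_S$ on $3Q'$. So the successors
of $S$ belong to a list of bounded length which does not depend on $g$. The
same is true of the \emph{root} slabs $S([0,1)^D,t)$.

\begin{lemma}\label{overlap}
Fix $Q$, $k$, $y\in Q$ and $z\in\RR$. There are $O(1)$ slabs $S=(Q,k,L)$ with
$T_S\ne\emptyset$ and $|L(y)-z|\le6d\delta_S$.
\end{lemma}

\begin{proof}
Let $L$ and $L'$ come from two such slabs, and approximate $\phi_t$ and
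$\phi_{t'}$ with $t\le t'$. Since $\phi_t\le\phi_{t'}$, the affine function
$L'-L+6d\delta_S$ is nonnegative on $3Q$. Its value at $y$ is at most
$18d\delta_S$. A nonnegative affine function on $3Q$ is at most three times
its value at any point of $Q$. So the integer coefficients of $L'-L$ are
bounded.
\end{proof}

\begin{lemma}\label{count}
Fix $k$ and a measurable set $G\subset[0,1)^D\times(0,1)$. For each slab $S$
of index $k$, let $V_S\subset T_S$ be measurable with
$Q_S\times V_S\subset G$. Then, for $\sigma>0$,
$$
\#\{S\text{ of index }k:\ |Q_S||V_S|>\sigma\}\lesssim|G|/\sigma .
$$
\end{lemma}

\begin{proof}
By summing a geometric series, it suffices to count the family $\cA$ of
slabs of index $k$ with $\sigma<|Q_S||V_S|\le2\sigma$. Fix $S\in\cA$.
Consider those $S'\in\cA$ whose cube is the $i$th ancestor of $Q_S$ and for
which $V_{S'}$ meets $V_S$. Their affine functions are within
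$6d\delta_{S'}$ of that of $S$ on $Q_S$. By Lemma~\ref{overlap} there are
$O(1)$ of them, and each has $|V_{S'}|\le2^{1-iD}|V_S|$.

Remove from $V_S$ all these sets $V_{S'}$ with $i\ge i_0$, and call the
remainder $V_S^*$. If the constant $i_0$ is large enough, then
$|Q_S||V_S^*|>\sigma/2$. Two of the sets $Q_S\times V_S^*$ can meet only if
their cubes are fewer than $i_0$ generations apart. Within one generation,
a point $(y,t)$ lies in $O(1)$ of them, by Lemma~\ref{overlap} with
$z=\phi_t(y)$. So these sets have bounded overlap. As they lie in $G$, we get
$|\cA|\sigma\lesssim|G|$.
\end{proof}

For a slab $S$ of index $k$, put
$$
h_S=\frac{2^{-k/2}}{n|Q_S|}.
$$
Call $S$ \emph{heavy} if $|U_S|>h_S$, and \emph{light} otherwise. By
Lemma~\ref{curv}, and Lemma~\ref{count} with $V_S=U_S$ and $G=G_k$, there are
at most $Cn2^{-k/2}$ heavy slabs of index $k$. In particular, there are
finitely many heavy slabs.

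For each $(y,t)$, follow the \emph{chain} of slabs $S(Q,t)$, $Q\ni y$, from
the root down to and including the first light one. Let $\cS$ be the set of
all slabs in these chains, and $\cS_k$ the set of those of index $k$. Each is
a root or a successor of a heavy slab, so
\begin{equation}\label{size}
|\cS_k|\lesssim n2^{-k/2}.
\end{equation}
Note that $h_{S'}\asymp h_S$ when $S'$ is a successor of $S$.

For $S\in\cS$, round $\sup T_S$ down to a multiple $u_S^+$ of $h_S$, and round
$\inf T_S$ up to a multiple $u_S^-$ of $h_S$. Say that $x=(y,z)$ is
\emph{above} $S=(Q,k,L)$ if $y\in Q$ and $z>L(y)+3d\delta_S$. Define
\emph{below} in the same way. Put
\begin{align*}
\underline g(x)&=\max\bigl(\{0\}\cup\{u_S^+:S\in\cS,\ x\text{ above }S\}\bigr),\\
\overline g(x)&=\min\bigl(\{1\}\cup\{u_S^-:S\in\cS,\ x\text{ below }S\}\bigr).
\end{align*}
By (\ref{model}), $\underline g\le g\le\overline g$.

\subsection{Width of the brackets}

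Let $H_k=\sum_{S\in\cS_k}h_S1_{\widehat S}$ and $H=\sum_kH_k$. We claim that
\begin{equation}\label{width}
\overline g-\underline g\lesssim H+1/n.
\end{equation}
Fix $x=(y,z)$. For $\underline g(x)<t<\overline g(x)$, consider the chain of
$(y,t)$. If $x\in\widehat S$ for every slab of the chain, then $t\in U_S$ for
a light $S\in\cS$ with $x\in\widehat S$. These $t$ have measure at most
$H(x)$.

Otherwise, let $S$ be the first slab of the chain with $x\notin\widehat S$.
Either $S$ is a root, or the preceding slab contains $x$. In both cases
$h_S\lesssim H(x)+1/n$. If $x$ is above $S$, then
$t\le\sup T_S\le\underline g(x)+h_S$. If $x$ is below $S$, then
$t\ge\overline g(x)-h_S$. So these $t$ lie within $C(H(x)+1/n)$ of an end of
the interval, and (\ref{width}) follows.

For fixed $k$, Lemma~\ref{overlap} shows that $H_k(x)$ has $O(1)$ nonzero
terms in each generation. The numbers $h_S$ grow geometrically with the
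generation. So $H_k(x)$ is comparable to its largest term, and (\ref{size})
gives
$$
\|H_k\|_p^p\lesssim\sum_{S\in\cS_k}h_S^p|\widehat S|
\lesssim n2^{-k/2}\cdot n^{-p}2^{-kp/2}\,2^k=n^{1-p}2^{-k(p-1)/2}.
$$
Summing the norms over $k$, we obtain
$\|\overline g-\underline g\|_p\lesssim n^{1/p-1}=n^{-2/(d+1)}$.

\subsection{Number of brackets}

Attach each non-root member of $\cS$ to one slab that immediately precedes it
in a chain. This makes $\cS$ a forest, which by (\ref{size}) can be described
with $O(n)$ bits. The numbers $u_S^\pm$ at the roots need $O(\log(2n))$ bits.

If $S'$ is attached to $S$, the intervals $T_S$ and $T_{S'}$ intersect, and
$h_S\asymp h_{S'}$. So, once $u_S^\pm$ are known, $u_{S'}^\pm$ can be
described with $O(b_S+b_{S'})$ bits, where $b_S=\log(2+|T_S|/h_S)$. Apply
Lemma~\ref{count} with $V_S=T_S$ and $G=[0,1)^D\times(0,1)$. It shows that at
most $Cn2^{k/2-u}$ slabs of index $k$ have $|T_S|>2^uh_S$. Therefore
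$$
\sum_{S\in\cS_k}b_S\lesssim(k+1)|\cS_k|+\sum_{u\ge k}n2^{k/2-u}
\lesssim(k+1)2^{-k/2}n.
$$
Each slab has $O(1)$ successors, so the whole description has $O(n)$ bits. It
determines $\underline g$ and $\overline g$. This proves
Proposition~\ref{graphs}. \qed

\subsection{Proof of Proposition \ref{convex}}

Let $E$ be the closed unit ball of $\RR^d$. First consider
$g=\int_0^11_{A_t}\,dt$, where the convex sets $A_t$ decrease in $t$ and
$E\subset A_t\subset C_0E$. Such a $g$ is known outside the shell
$1\le|x|\le C_0$. Cover the shell by finitely many rotated copies of the cone
$$\{(y,1)/z:\ y\in[0,1)^D,\ z>0\}.$$
On the shell we have $1/C_0\le z\le\sqrt d$, so the Jacobian of these
coordinates is bounded. Let $\phi_t(y)$ be the Minkowski functional of $A_t$
at $(y,1)$. It is convex and $1$-Lipschitz in $y$, and nondecreasing in $t$.
It is at most $\sqrt d$ on $[0,1)^D$, and (\ref{model}) holds. By
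Proposition~\ref{graphs}, these \emph{normalized} functions $g$ are covered
by $e^{O(n)}$ brackets of width $O(n^{-2/(d+1)})$. We may take the ends of
the brackets to lie between $0$ and $1_{C_0E}$.

Now let $f\in\cM(\cK)$ and $A_t=\{f>t\}$. Choose $J$ with
$2^{-J}\asymp\eps^p$. For $0\le i<J$, put
$$
I_i=\{t\in(0,1):2^{-i-1}<|A_t|\le2^{-i}\},\qquad f_i=\int_{I_i}1_{A_t}\,dt.
$$
Suppose that the interval $I_i$ has positive length. The John ellipsoid of
$\bigcap_{t\in I_i}A_t$ has volume $\asymp2^{-i}$. It lies in the unit cube,
so all its axes have length at least $c2^{-i}$. Halve it, and round the
coefficients of its defining affine map to multiples of $c'2^{-i}$, with $c'$
small. We obtain an affine map $\Lambda_i$, from a fixed list of size
$2^{O(i+1)}$, such that
$$
|\det\Lambda_i|\asymp2^{-i},\qquad
\Lambda_i(E)\subset A_t\subset\Lambda_i(C_0E)\quad(t\in I_i).
$$
The last inclusion holds with $C_0=C_0(d)$, because $A_t$ is convex, contains
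$\Lambda_i(E)$, and has volume at most $2^{-i}$. Thus
$f_i=|I_i|\,g_i\circ\Lambda_i^{-1}$ with $g_i$ normalized.

Record $\Lambda_i$, record $|I_i|$ to within $\eps$, and bracket $g_i$ using
$$n_i=\bigl\lceil(\eps2^{i/(2p)})^{-(d+1)/2}\bigr\rceil.$$
This gives a bracket for $f_i$ of width at most
$$
C2^{-i/p}\bigl(n_i^{-2/(d+1)}+\eps\bigr)\lesssim\eps2^{-i/(2p)}.
$$

The remaining level sets lie in one convex subset of the cube, which we may
enlarge to have volume $2^{-J}$. The same rounding places it inside a set
$\Lambda_J(C_0E)$. So $f-\sum_{i<J}f_i$ lies in the bracket
$[0,1_{\Lambda_J(C_0E)}]$, of width $O(\eps)$. Adding all these brackets gives
a bracket for $f$ of width $O(\eps)$. The number of bits used is at most
$$
C\sum_{i=0}^{J}\bigl(n_i+i+\log1/\eps\bigr)\lesssim\eps^{-(d+1)/2}.
$$
This proves Proposition~\ref{convex}, and completes the proof of
Theorem~\ref{main}. \qed

\section{Rates of convergence for quasi-concave densities and for mixtures}

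For a class $\cP$ of densities and a sample of size $n$, let
$$
R_n(\cP)=\inf_{\widehat f_n}\sup_{f\in\cP}E_f\|\widehat f_n-f\|_1.
$$
Biau and Devroye \cite{BD} showed that this has order $n^{-1/(d+2)}$ for
bounded block decreasing densities. Part (i) below, with $r=\infty$ and
$b=d-1$, gives the same upper bound for mixtures of any uniformly bounded
family with the entropy of the lower layers. We write $\overline{\conv}$ for
the closed convex hull in $L^1$.

\begin{proposition}
(i) Let $T$ be a class of densities which is bounded in $L^r(\mu)$,
$1<r\le\infty$. Suppose that $\log N(\eps,T,\|\cdot\|_1)\lesssim\eps^{-b}$,
where $b>0$ and $b+r'>2$. Then
$$R_n(\overline{\conv}\,T)\lesssim n^{-1/(2+b+r')}.$$

(ii) Let $\cP_B$ be the class of quasi-concave densities on $[0,1]^d$ bounded
by $B>1$. Then
$$
R_n(\cP_B)\asymp n^{-2/(d+5)}\quad(d\ge2),\qquad
R_n(\overline{\conv}\,\cP_B)\asymp n^{-2/(d+5)}\quad(d\ge4).
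$$
\end{proposition}

\begin{proof}
The minimum distance estimator of Yatracos \cite{Y} (see also
\cite[Chapter 7]{DL}) gives
$$
R_n(\cP)\lesssim\eps+\sqrt{n^{-1}\log\bigl(2N(\eps,\cP,\|\cdot\|_1)\bigr)}.
$$
So entropy $O(\eps^{-s})$ implies risk $O(n^{-1/(2+s)})$. For $p=1$,
Theorem~\ref{hull} has $\beta=b+r'$, and (i) follows.

We have $\cP_B\subset B\cM(\cK)\subset B\,\overline{\conv}\,\cK$. By
Theorem~\ref{main}, we may take $s=(d+1)/2$ for $\cM(\cK)$. By
Theorem~\ref{hull}, the same $s$ works for $\overline{\conv}\,\cK$ when
$d\ge4$. This proves the upper bounds in (ii).

For the lower bounds, use the functions $f$ of Section~\ref{caps} with
$M\asymp1/\delta$. Arrange the caps of each ball in pairs, and remove exactly
one cap from each pair. Then $\int f$ does not depend on the choices. With
$\eta=\min\{1,B-1\}$, the densities $(1+\eta f)/(1+\eta\int f)$ belong to
$\cP_B$ and are at least $1/2$. They are indexed by
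$m\asymp\delta^{-(d+1)/2}$ binary choices, which act on disjoint sets.
Changing one choice moves the density by $v\asymp\delta^{(d+3)/2}$ in $L^1$,
and by $O(\delta^{(d+5)/2})$ in squared Hellinger distance. When the latter
is at most $1/n$, Assouad's lemma \cite[Section 2.7]{T} bounds the risk below
by $cmv\asymp\delta$. Take $\delta=cn^{-2/(d+5)}$.
\end{proof}

Thus, for $d\ge4$, allowing arbitrary mixtures does not change the minimax
rate for bounded quasi-concave densities. Our results do not determine the
exact order for mixtures when $d=2$ or $d=3$.

\begin{thebibliography}{99}
\bibitem{BE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$.
\emph{Ann. Math. Statist.} 36 (1965), 299--303.
\bibitem{BD} G. Biau and L. Devroye. On the risk of estimates for block
decreasing densities. \emph{J. Multivariate Anal.} 86 (2003), 143--165.
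\bibitem{BS} M. S. Birman and M. Z. Solomjak. Piecewise-polynomial
approximations of functions of the classes $W_p^\alpha$.
\emph{Math. USSR-Sb.} 2 (1967), 295--317.
\bibitem{Br} E. M. Bronshtein. $\eps$-entropy of convex sets and functions.
\emph{Siberian Math. J.} 17 (1976), 393--398.
\bibitem{CHR} B. Carl, A. Hinrichs and P. Rudolph. Entropy numbers of convex
hulls in Banach spaces and applications. arXiv:1211.1559.
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls
in Banach spaces. \emph{J. London Math. Soc.} 60 (1999), 871--896.
\bibitem{CDDD1} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree
approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11
(2001), 192--226.
\bibitem{CDDD2} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Harmonic
analysis of the space BV. \emph{Rev. Mat. Iberoamericana} 19 (2003),
235--263.
\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear
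approximation and the space $BV(\RR^2)$. \emph{Amer. J. Math.} 121 (1999),
587--628.
\bibitem{CS} J. Creutzig and I. Steinwart. Metric entropy of convex hulls in
type $p$ spaces: the critical case. \emph{Proc. Amer. Math. Soc.} 130 (2002),
733--743.
\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density
Estimation}. Springer, 2001.
\bibitem{G} F. Gao. Metric entropy of convex hulls. \emph{Israel J. Math.}
123 (2001), 359--364.
\bibitem{GW} F. Gao and J. A. Wellner. Entropy estimate for high-dimensional
monotonic functions. \emph{J. Multivariate Anal.} 98 (2007), 1751--1764;
arXiv:math/0512641.
\bibitem{GS} A. Guntuboyina and B. Sen. Covering numbers for convex
functions. \emph{IEEE Trans. Inform. Theory} 59 (2013), 1957--1965.
\bibitem{Pi} G. Pisier. Remarques sur un r\'esultat non publi\'e de
B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
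1980--81.
\bibitem{P95} W. Polonik. Density estimation under qualitative assumptions in
higher dimensions. \emph{J. Multivariate Anal.} 55 (1995), 61--81.
\bibitem{P98} W. Polonik. The silhouette, concentration functions and
ML-density estimation under order restrictions. \emph{Ann. Statist.} 26
(1998), 1857--1877.
\bibitem{SN} C. Scott and R. Nowak. Minimax-optimal classification with
dyadic decision trees. \emph{IEEE Trans. Inform. Theory} 52 (2006),
1335--1353.
\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence
and Empirical Processes}. Springer, 1996.
\bibitem{W} P. Wojtaszczyk. Projections and non-linear approximation in the
space $BV(\RR^d)$. \emph{Proc. London Math. Soc.} 87 (2003), 471--497.
\bibitem{Y} Y. G. Yatracos. Rates of convergence of minimum distance
estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985),
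768--774.
\end{thebibliography}
\end{document}
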